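\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cube}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Hop}{\mathbb{H}}
\newcommand{\Kop}{\mathbb{K}}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CK}{\mathsf{CK}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
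\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\title{The receptive field limits the gain from pooling\\ in kernel methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooling lets convolutional kernels learn translation-invariant functions from fewer samples. For images uniform on the $d$-dimensional hypercube, Misiakiewicz and Mei found that one convolution layer with patch size $q$, followed by average pooling of width $\omega$, fits invariant local polynomials of degree $\ell$ from about $dq^{\ell-1}/\omega$ samples. We determine how far this can be lowered by changing the kernel. We prove that \emph{every} kernel with receptive field $R$ needs order $dm/R$ samples to learn any space of such polynomials of dimension $m\ge2$. The bound allows any depth, nonlinearity, pooling rule, loss and regularization, and the kernel may be designed for the target space. It exceeds the standard dimension bound by the factor $d/R$, and it fails for $m=1$. Together with a matching upper bound, it gives the optimal sample complexity $dq^{\ell-1}/R$ for every $q\le R\le d$. Thus one layer with average pooling is optimal for its receptive field when $\omega\ge q$, and the best possible improvement when $\omega<q$ has order $q/\omega$.
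\end{abstract}

\tableofcontents

\section{Introduction}

A convolutional network can exploit translation invariance in many ways. It shares filters across positions, it pools by averages or maxima, and it composes these operations over several layers. Each design induces a kernel, and the sample complexity of these kernels has mostly been computed one architecture at a time \cite{MM22,Bie22,FCW21,Xia22,CFW23}. Such computations leave open whether a different design would do much better.

We study this question in the model of Misiakiewicz and Mei \cite{MM22}. An image $x$ is uniform on $\Cube^d=\{-1,+1\}^d$, pixels are indexed modulo $d$, and $x_{(k)}=(x_k,\dots,x_{k+q-1})$ is a patch of size $q\le d/2$. The targets are \emph{cyclic $q$-local} functions $f(x)=\sum_{k\in[d]}g(x_{(k)})$. One convolution layer followed by average pooling of width $\omega\in[d]$ gives the kernel
\begin{equation}\label{eq:CKAP}\tag{CK-AP}
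H^{\CK}_\omega(x,y)=\frac1{d\omega}\sum_{k\in[d]}\sum_{s,s'\in[\omega]}h\big(\la x_{(k+s)},y_{(k+s')}\ra/q\big),
\end{equation}
where $h$ is a positive semidefinite inner-product kernel on $\Cube^q$. For targets of degree $\ell$, Table 1 of \cite{MM22} lists the sample complexity $dq^{\ell-1}/\omega$. The sharp asymptotics behind this entry are proved there for $\omega=1$, for $\omega=d$, and for a non-overlapping variant in between.

We keep only one property of \eqref{eq:CKAP}. Let $W_k=\{k,\dots,k+R-1\}$. A symmetric function $H:\Cube^d\times\Cube^d\to\R$ is a \emph{kernel with receptive field $R$} if
\begin{equation}\label{eq:RF}\tag{RF}
H(x,y)=\sum_{k\in[d]}K_k(x_{W_k},y_{W_k})
\end{equation}
for some functions $K_k$. These functions are arbitrary, and our lower bounds do not require $H$ to be positive semidefinite. The kernel \eqref{eq:CKAP} has receptive field $\min(q+\omega-1,d)$. The class \eqref{eq:RF} also contains the tangent kernel, averaged over the initialization, of any network whose last hidden units each see $R$ consecutive pixels and feed a dense linear readout. It contains the last-layer kernel of any such network with fixed, for instance pretrained, weights (Appendix~\ref{app:networks}).

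Let $x_1,\dots,x_n$ be i.i.d.\ uniform images. By the representer theorem, regularized empirical risk minimization with any loss, with or without an intercept, returns a function in
\[
V_n=\Span\{1,H(x_1,\cdot),\dots,H(x_n,\cdot)\}\subseteq L^2(\Cube^d).
\]
For a space of targets $\cF$ with orthonormal basis $f_1,\dots,f_m$, define
\begin{equation}\label{eq:risk}
\cE_n(H,\cF)=\frac1m\sum_{j\in[m]}\E\,\dist_{L^2}(f_j,V_n)^2 .
\end{equation}
This is the expected test error of the best element of $V_n$, for a target drawn uniformly from the unit sphere of $\cF$. It bounds from below the average test error of every kernel method based on $H$, even with noiseless labels.

\subsection{Summary of main results}

Let $\cF$ be an $m$-dimensional space of centered cyclic $q$-local polynomials of bounded degree.

\begin{description}
\item[Lower bound.] Every kernel with receptive field $R$ has $\cE_n(H,\cF)\ge1-1/m-o(1)$ when $n\ll dm/R$. The bound is non-asymptotic and covers fixed as well as growing patch sizes. The term $1/m$ is exact: any one target can be built into the kernel, but two orthogonal targets already cost order $d/R$ samples.

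\item[Optimal sample complexity.] For the homogeneous targets of degree $\ell$, with $2\le\ell<q$, the best kernel with receptive field $R\ge q$ needs order $dq^{\ell-1}/R$ samples. This is attained by kernel ridge regression with average pooling.

\item[Consequence for one-layer kernels.] When $\omega\ge q$, no kernel with the same receptive field improves on $dq^{\ell-1}/\omega$ by more than a constant. This includes deep, max-pooling and pretrained kernels. When $\omega<q$, a factor of order $q/\omega$ can be saved, and no more. See Table~\ref{tab:main}.
\end{description}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & No pooling & Local pooling & Global pooling\\
\hline
Receptive field of \eqref{eq:CKAP} & $q$ & $\min(q+\omega-1,d)$ & $d$\\
Sample complexity in \cite{MM22} & $dq^{\ell-1}$ & $dq^{\ell-1}/\omega$ & $q^{\ell-1}$\\
Dimension lower bound & $q^{\ell-1}$ & $q^{\ell-1}$ & $q^{\ell-1}$\\
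Optimum for this receptive field & $dq^{\ell-2}$ & $dq^{\ell-1}/(q+\omega)$ & $q^{\ell-1}$\\
\hline
\end{tabular}
\caption{Samples needed for cyclic $q$-local polynomials of degree $\ell$. The last row is Corollary~\ref{cor:optimal}, and holds up to constants depending only on $\ell$.}
\label{tab:main}
\end{table}

Two features of the model matter for the lower bound.

\medskip\noindent\textbf{Linear readout of a fixed kernel:} a nonlinear fully connected head makes the receptive field equal to $d$. Kernels fitted to the training sample are also outside our setting.

\medskip\noindent\textbf{Independent pixels:} the proof uses that distant parts of an image are independent. It does not diagonalize the kernel and makes no assumption on its spectrum or its tails.

\medskip
Section~\ref{sec:main} states the results and Section~\ref{sec:discussion} lists what remains open. All proofs are in the appendices.

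\subsection{Related work}

The closest work is \cite{MM22}, from which we take the model, the target class and its Fourier description. Gains from invariance and pooling are also quantified in \cite{MMM21,BVB21,Bie22}. Spectra and learning curves of particular shallow and deep convolutional kernels are obtained in \cite{FCW21,Xia22,CFW23}. Lower bounds for all estimators in the span of the samples appear in \cite{GMMM21,MMM22}. They concern a given kernel, and require rotation invariance or conditions on its eigenvalues and eigenfunctions.

The standard lower bound that holds for all kernels at once is the dimension bound $\cE_n\ge1-n/m$; see \cite{Bar93,KMS20} and the exposition \cite{Hsu25}. For our targets it gives $n\gtrsim q^{\ell-1}$. Global pooling attains this order, so no argument that ignores the receptive field can give more.

Another line of work uses a group under which the learning algorithm is equivariant \cite{LZA21,XP22}. In this way \cite{WW23,LKW+24} prove that locally connected networks pay a factor of about the number of patches for not sharing weights. Without pooling, infinitely wide convolutional and locally connected networks have the same kernel \cite{NXL+19}. These results suggest the factor $d/R$. Their method does not apply to \eqref{eq:RF}, since overlapping pooling breaks the local symmetries and a general kernel has none.

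Our proof uses a decomposition of sums of independent rank-one matrices (Lemma~\ref{lem:rankone}). It is in the spirit of the lower noncommutative Khintchine inequalities \cite{LPP91,HM07,PR17}, and its normalization is a truncated form of the matrix Dyson equation \cite{HRS07}. We prove the version we need. The upper bounds adapt the leave-one-out analysis of ridge regression in \cite{MR22}. Upper bounds of a similar kind for average pooling are in \cite{Bie22,MM22}; our main contribution is the lower bound.

\section{Main results}\label{sec:main}

\subsection{Cyclic local functions on the hypercube}

The monomials $Y_S(x)=\prod_{i\in S}x_i$ form an orthonormal basis of $L^2(\Cube^d)$. A \emph{pattern} is a set $S\subseteq\{0,\dots,q-1\}$ containing $0$. Its diameter is $\gamma(S)=1+\max S$, and it has $r(S)=q+1-\gamma(S)$ translates inside a patch. Let $\cC$ be the set of patterns and $\cC_\ell$ the set of those of size $\ell$. Since $q\le d/2$, the sets $k+S$ with $k\in[d]$ and $S\in\cC$ are distinct. Therefore
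\[
\psi_S=\frac1{\sqrt d}\sum_{k\in[d]}Y_{k+S},\qquad S\in\cC,
\]
is an orthonormal basis of the centered cyclic $q$-local functions. We write $\cF_\ell=\Span\{\psi_S:S\in\cC_\ell\}$, a space of dimension $\binom{q-1}{\ell-1}$.

Throughout, $q\le R\le d$, and $\cF$ is an $m$-dimensional subspace of $\cF_1\oplus\dots\oplus\cF_\ell$. Given an orthonormal basis $f_j=\sum_Sc_{jS}\psi_S$ of $\cF$, we set
\begin{equation}\label{eq:chi}
\chi_{j,k}=\sum_{S}c_{jS}Y_{k+S},\qquad\text{so that}\qquad f_j=\frac1{\sqrt d}\sum_{k\in[d]}\chi_{j,k}.
\end{equation}
The $md$ functions $\chi_{j,k}$ are orthonormal. Each monomial of $\chi_{j,k}$ contains pixel $k$ and lies in the $k$-th patch.

\subsection{Lower bounds for kernels with a bounded receptive field}

\begin{theorem}[Lower bound for all kernels]\label{thm:main}
There is an absolute constant $C$ such that, for every kernel $H$ with receptive field $R$, every space $\cF$ as above and every $n\ge1$,
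\[
\cE_n(H,\cF)\ \ge\ 1-\frac1m-C\,3^\ell\Big(\frac{nR}{dm}\Big)^{1/4}.
\]
\end{theorem}

An invariant target has only $m$ coefficients, and the kernel may be chosen with full knowledge of $\cF$. Nevertheless, a kernel method needs as many samples as if it had to learn these coefficients separately in each of $d/R$ regions of the image. One direction escapes this rule.

\begin{proposition}[One target can be built into the kernel]\label{prop:one}
For every $\cF$ and every $t>0$, there is a positive semidefinite kernel $H$ with receptive field $q$ such that $\cE_1(H,\cF)\le1-(1-t^2)/m$.
\end{proposition}

Under a symmetry shared by the usual tangent kernels (Appendix~\ref{app:networks}), odd targets admit a much shorter proof with explicit constants.

\begin{theorem}[Explicit bound for odd targets]\label{thm:odd}
Let $H$ have receptive field $R\le(d+1)/2$ and satisfy $H(-x,-y)=H(x,y)$. If every $f\in\cF$ is odd, then
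\[
\cE_n(H,\cF)\ \ge\ 1-\frac{n}{m\lfloor d/(2R-1)\rfloor}.
\]
\end{theorem}

Both proofs restrict the estimator to about $d/R$ well-separated blocks. The functions $H(x_i,\cdot)$ restrict to independent design matrices, and one coefficient vector has to fit the target on all blocks together. In Theorem~\ref{thm:odd} these matrices have symmetric laws, which settles the matter.

In Theorem~\ref{thm:main} the matrices can be skewed, heavy-tailed and arbitrarily ill-conditioned. We first leave one block out. When $n\ll dm/R$, a typical block influences its own fit only through a correction of effective rank much smaller than $m$. We then show that, after removing a few directions, the fit on that block is a sum of independent terms with small truncated variance. Finally, the symmetry $H(x,y)=H(y,x)$ lets us move the truncation from the training point to the test point. All terms then share one mean, which accounts for the single exceptional direction.

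\subsection{Optimality of average pooling}

For orthonormal cyclic local functions $f_j$ as in \eqref{eq:chi}, weights $a_j>0$ and widths $\omega_j\in[d]$, consider
\begin{equation}\label{eq:pooled}
H(x,y)=\sum_j\frac{a_j}{d\omega_j}\sum_{k\in[d]}\sum_{s,s'\in[\omega_j]}\chi_{j,k+s}(x)\chi_{j,k+s'}(y).
\end{equation}
This is a one-layer kernel in which each channel has its own pooling width. Let $\cH$ be its reproducing kernel Hilbert space (RKHS) and $\Hop$ its integral operator. Kernel ridge regression (KRR) with noiseless labels returns
\[
\hat f_\lambda=\arg\min_{g\in\cH}\Big\{\sum_{i\in[n]}\big(f(x_i)-g(x_i)\big)^2+\lambda\|g\|_\cH^2\Big\}\in V_n .
\]
As in \cite{MM22}, we expand $h(\la u,v\ra/q)=\sum_{S\subseteq[q]}\xi_{q,|S|}Y_S(u)Y_S(v)$ with $\xi_{q,j}\ge0$.

\begin{theorem}[Upper bounds for KRR]\label{thm:upper}
Take $\lambda=4\cdot9^p\Tr(\Hop)$, with $p=\ell$ in (a) and (b).
\begin{enumerate}
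\item[(a)] Let $R\ge2q$. The kernel \eqref{eq:pooled} built from a basis of $\cF$, with $a_j=1$ and $\omega_j=R-q+1$, has receptive field $R$. For every unit vector $f\in\cF$,
\[
\E\|f-\hat f_\lambda\|_{L^2}^2\le64\cdot9^\ell\,\frac{dm}{nR}.
\]
\item[(b)] Let $R\ge q$ and $\cF=\cF_\ell$. The kernel \eqref{eq:pooled} built from $(\psi_S)_{S\in\cC_\ell}$, with $a_S=1$ and $\omega_S=R+1-\gamma(S)$, has receptive field $R$. For $f=\psi_S$ with $S\in\cC_\ell$,
\[
\E\|f-\hat f_\lambda\|_{L^2}^2\le32\cdot9^\ell\,\frac q{r(S)}\,\frac{dm}{nR}.
\]
\item[(c)] Let $\cF=\cF_\ell$ and $H=H^{\CK}_\omega$. Assume that $h$ is a polynomial of degree $p$ with $\xi_{q,0}=0$ and $\xi_{q,\ell}\binom q\ell\ge c_0h(1)>0$. For $f=\psi_S$ with $S\in\cC_\ell$,
\[
\E\|f-\hat f_\lambda\|_{L^2}^2\le\frac{32\cdot9^p}{c_0\ell}\,\frac q{r(S)}\,\frac{dm}{n\omega}.
\]
\end{enumerate}
For $\ell\ge2$, at least $7/8$ of the patterns $S\in\cC_\ell$ have $q/r(S)\le8\ell$.
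\end{theorem}

Let $n_\star(\cF,R)$ be the least $n$ for which some kernel with receptive field $R$ has $\cE_n(H,\cF)\le1/4$.

\begin{corollary}[Optimal sample complexity]\label{cor:optimal}
Up to constants depending only on $\ell$,
\begin{align*}
n_\star(\cF,R)&\asymp dm/R &&\text{for every $\cF$ with $m\ge2$ and every $2q\le R\le d$},\\
n_\star(\cF_\ell,R)&\asymp dq^{\ell-1}/R &&\text{for $2\le\ell<q$ and every $q\le R\le d$}.
\end{align*}
\end{corollary}

For $\omega\ge q$, the receptive field of $H^{\CK}_\omega$ is at most $2\omega$, so part (c) matches the lower bound when $p$ and $c_0$ are fixed. For $\omega<q$, part (b) explains the possible saving. A typical pattern has order $q$ translates inside one patch, and these can be pooled without enlarging the receptive field.

\section{Discussion and Future Work}\label{sec:discussion}

For invariant local polynomials, the receptive field determines the best sample complexity of a kernel method up to constants. In particular, the rate $q^{\ell-1}$ of global pooling requires a receptive field comparable to the whole image, at any depth.

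Theorem~\ref{thm:main} identifies the order of the threshold and the error level $1-1/m$ below it. We have not optimized the exponent $1/4$ or the constant, and we do not know the optimal learning curve for $n\asymp dm/R$. The proof needs \eqref{eq:RF} exactly, so pooling filters with unbounded support are not covered. It would also be interesting to treat correlated pixels and nonlinear fully connected heads.

\appendix

\section{Details from the main text}

\subsection{Notations and background}

The letter $C$ denotes absolute constants, which may change from line to line. All spaces are finite-dimensional and Euclidean, and function spaces carry the $L^2(\Cube^d)$ inner product. We write $A^\sT$ for the adjoint, $\|A\|_F$ for the Frobenius norm, $\proj_L$ for the orthogonal projection onto $L$, and $\proj_L^\perp=\id-\proj_L$. The integral operator of $H$ is $\Hop v(x)=\la H(x,\cdot),v\ra$.

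We use Bonami's inequality \cite[Chapter 9]{OD14}: a polynomial $g$ of degree at most $p$ on $\Cube^d$ satisfies
\begin{equation}\label{eq:bonami}
\|g\|_{L^4}^2\le3^p\|g\|_{L^2}^2 .
\end{equation}

For a matrix $X$ with singular values $\sigma_j(X)$, let
\[
\rho(X)=\sum_j\min\{1,\sigma_j(X)^2\}=\min_{X_0}\big\{\rank X_0+\|X-X_0\|_F^2\big\}.
\]
The two expressions agree by the Eckart--Young theorem. The second one gives, for contractions $A$ and $A'$,
\begin{equation}\label{eq:rho}
\rho(X-X')\le2\rho(X)+2\rho(X'),\qquad
\rho\Big(\frac{X+X'}2\Big)\le\rho(X)+\rho(X'),\qquad
\rho(AXA')\le\rho(X).
\end{equation}

\subsection{Receptive field of neural kernels}\label{app:networks}

Consider a network $x\mapsto\sum_k\la a_k,\varphi_k(x_{W_k};\theta)\ra$. The feature maps $\varphi_k$ are arbitrary and may share the parameters $\theta$. Downsampling corresponds to setting some $\varphi_k$ to zero.

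For fixed $\theta$, the last-layer kernel $\sum_k\la\varphi_k(x_{W_k};\theta),\varphi_k(y_{W_k};\theta)\ra$ has the form \eqref{eq:RF}. The tangent kernel adds to it
\[
\sum_{k,k'}a_k^\sT\,\partial_\theta\varphi_k(x_{W_k};\theta)\,\partial_\theta\varphi_{k'}(y_{W_{k'}};\theta)^\sT a_{k'} .
\]
Suppose that the $a_k$ are independent, centered and independent of $\theta$, and that the terms are integrable. Then the terms with $k\ne k'$ have mean zero, so the expected tangent kernel has the form \eqref{eq:RF}.

Suppose also that the input enters only through inner products with first-layer filters, and that negating these filters preserves the law of the parameters. This change of variables shows that the expected tangent kernel satisfies $H(-x,-y)=H(x,y)$.

\subsection{Proof of Proposition \ref{prop:one}}

Take $H(x,y)=\sum_k(1+t\chi_{1,k}(x))(1+t\chi_{1,k}(y))$. Subtracting a constant from $H(x_1,\cdot)$ and dividing by $t\sqrt d$ shows that $V_1$ contains
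\[
f_1+\frac t{\sqrt d}\sum_{k\in[d]}\chi_{1,k}(x_1)\chi_{1,k}.
\]
The second term has expected squared norm $t^2$. Each of $f_2,\dots,f_m$ is at distance at most $1$ from $V_1$. \qed

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem \ref{thm:odd}}

Let $\phi_k(x)=(\Hop\chi_{j,k}(x))_{j\in[m]}\in\R^m$, and let $A_k\in\R^{m\times n}$ have columns $\phi_k(x_i)$. Only windows containing pixel $k$ contribute to $\phi_k$, so it depends on the $2R-1$ pixels centered at $k$. Since $\chi_{j,k}$ is odd and $H(-x,-y)=H(x,y)$, the map $\phi_k$ is odd. Hence $A_k$ and $-A_k$ have the same law.

Let $B=\lfloor d/(2R-1)\rfloor$, and for $o\in[d]$ let $\Lambda_o=\{o+b(2R-1):b\in[B]\}$. The matrices $(A_k)_{k\in\Lambda_o}$ are independent. With $G=\sum_{k\in\Lambda_o}A_k^\sT A_k$ and $G^+$ its pseudoinverse, least squares gives
\[
\min_{U\in\R^{n\times m}}\sum_{k\in\Lambda_o}\|\id-A_kU\|_F^2=Bm-\sum_{k,k'\in\Lambda_o}\Tr(A_kG^+A_{k'}^\sT).
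\]
Negating one $A_k$ preserves $G$ and the joint law, so the terms with $k\ne k'$ have mean zero. The diagonal terms sum to $\rank G\le n$. The expected minimum is therefore at least $Bm-n$.

Write $\proj_{V_n}f_j=c_j+d^{-1/2}\sum_iU_{ij}H(x_i,\cdot)$. Bessel's inequality for the family $(\chi_{j,k})$ gives
\[
\sum_j\dist(f_j,V_n)^2\ge\frac1d\sum_{k\in[d]}\|\id-A_kU\|_F^2=\frac1{dB}\sum_{o\in[d]}\sum_{k\in\Lambda_o}\|\id-A_kU\|_F^2 .
\]
The right side has expectation at least $m-n/B$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We reduce the theorem to an estimate for one block, which is Proposition~\ref{prop:block} below. Put $\beta=(nR/(dm))^{1/4}$. We may assume $\beta\le1/10$, since otherwise the claim is empty for $C\ge10$. Let $B=\lfloor\beta d/R\rfloor$.

If $B=0$, then $n/m=\beta^4d/R<\beta^3$. The $f_j$ are orthonormal and orthogonal to constants, so $\sum_j\|\proj_{V_n}f_j\|^2\le n$ and $\cE_n\ge1-\beta^3$. From now on $B\ge1$. Then $B\ge\beta d/(2R)$, and
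\begin{equation}\label{eq:nBm}
\frac n{Bm}\le2\beta^3 .
\end{equation}

\noindent\textbf{Step 1. Independent blocks.}
Let $w=\lfloor d/B\rfloor-4R$, so that $Bw\ge(1-5\beta)d$. Choose $B$ disjoint arcs of $w+4R$ pixels. Let $I_b$ consist of the central $w$ pixels of arc $b$, and let $J_b$ consist of the pixels within distance $R$ of $I_b$. A window meeting $I_b$ lies in $J_b$, and a window meeting $J_b$ lies in arc $b$.

Let $\cG_b$ be the space of centered functions of the pixels in $J_b$. These spaces are mutually orthogonal. Put
\[
\Phi_b(x)=\proj_{\cG_b}H(x,\cdot),\qquad A_b=[\Phi_b(x_1),\dots,\Phi_b(x_n)]:\R^n\to\cG_b .
\]
Windows that miss $J_b$ contribute nothing to $\Phi_b$, so $\Phi_b(x)$ depends only on the pixels of $x$ in arc $b$. Thus $A_1,\dots,A_B$ are independent. Define
\[
g_{b,j}=\frac1{\sqrt w}\sum_{k\in I_b}\chi_{j,k}\in\cG_b,\qquad \bar f_j=\frac1{\sqrt B}\sum_{b\in[B]}g_{b,j},
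\]
and let $\Gamma_b:\R^m\to\cG_b$ be the isometry with columns $g_{b,j}$. Write the approximant of $\bar f_j$ in $V_n$ as $c_j+B^{-1/2}\sum_iU_{ij}H(x_i,\cdot)$ and project onto each $\cG_b$. This gives
\begin{equation}\label{eq:blocks}
\sum_j\dist(\bar f_j,V_n)^2\ge\frac1B\min_{U\in\R^{n\times m}}\sum_b\|\Gamma_b-A_bU\|_F^2 .
\end{equation}

\noindent\textbf{Step 2. Leaving one block out.}
For $\lambda>0$, set
\[
G=\lambda\id+\sum_bA_b^\sT A_b,\qquad U_\lambda=G^{-1}\sum_bA_b^\sT\Gamma_b,\qquad N_b=\id-A_bG^{-1}A_b^\sT .
\]
Then $0\preceq N_b\preceq\id$ and $\sum_b\Tr(\id-N_b)\le n$. Define $U_{-b}$ like $U_\lambda$, with block $b$ omitted from both sums. The normal equations give $G(U_\lambda-U_{-b})=A_b^\sT(\Gamma_b-A_bU_{-b})$, and hence
\[
\Gamma_b-A_bU_\lambda=N_b(\Gamma_b-A_bU_{-b}).
\]
Condition on $(A_c)_{c\ne b}$. The matrix $U_{-b}$ is then fixed, and the law of $A_b$ is unchanged. Apply Proposition~\ref{prop:block} with
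\[
\eps_b=m^{-1}\,\E\big[\Tr(\id-N_b)\,\big|\,(A_c)_{c\ne b}\big].
\]
Since $\sum_b\E\eps_b\le n/m$, Jensen's inequality and \eqref{eq:nBm} yield
\[
\frac1B\,\E\sum_b\|\Gamma_b-A_bU_\lambda\|_F^2\ge m-1-C3^\ell m\beta .
\]
As $\lambda\to0$, the sum converges to the minimum in \eqref{eq:blocks}. The probability space is finite, so expectations converge too. We obtain
\begin{equation}\label{eq:fbar}
\frac1m\sum_j\E\|\proj_{V_n}\bar f_j\|^2\le\frac1m+C3^\ell\beta .
\end{equation}

\noindent\textbf{Step 3. Averaging over the position of the blocks.}
Let $\bar f_j^{\,o}$ be obtained by shifting all arcs by $o\in[d]$. The bound \eqref{eq:fbar} holds for every $o$, and
\[
f_j=\sqrt{\frac d{Bw}}\cdot\frac1d\sum_{o\in[d]}\bar f_j^{\,o}.
\]
By convexity of $\|\proj_{V_n}\cdot\|^2$ and the bound $d/(Bw)\le1+10\beta$,
\[
1-\cE_n(H,\cF)\le(1+10\beta)\Big(\frac1m+C3^\ell\beta\Big)\le\frac1m+C3^\ell\beta .
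\]
This proves the theorem. \qed

\subsection{Auxiliary results}

\begin{proposition}[One block]\label{prop:block}
Let $H$ have receptive field $R$. Let $I\subseteq J\subseteq[d]$ be such that every window meeting $I$ lies in $J$. Let $\cG$ be the space of centered functions of the pixels in $J$, and put $\Phi(x)=\proj_\cG H(x,\cdot)$. Let $\Gamma:\R^m\to\cG$ have orthonormal columns $g_j$, of degree at most $\ell$, all of whose monomials meet $I$. For deterministic $u_1,\dots,u_n\in\R^m$, set
\[
F=\sum_{i\in[n]}\Phi(x_i)u_i^\sT .
\]
Let $N$ be an operator on $\cG$, depending arbitrarily on $x_1,\dots,x_n$, with $0\preceq N\preceq\id$ and $\E\Tr(\id-N)\le\eps m$. Then
\[
\E\|N(\Gamma-F)\|_F^2\ge m-1-C3^\ell\eps^{1/3}m .
\]
\end{proposition}

\begin{proof}
The claim is empty for $\eps>1$, and the case $\eps=0$ follows by a limit. So assume $0<\eps\le1$ and put $\eta=\eps^{2/3}$. We may also assume $\E\|N(\Gamma-F)\|_F^2\le m$, which implies $\E\|NF\|_F^2\le4m$.

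\medskip\noindent\textbf{Step 1. Removing the directions of large fluctuation.}
Let $N_0$ be the spectral projection of $N$ for the interval $[1/2,1]$. Then
\begin{equation}\label{eq:N0}
\E\rank(\id-N_0)\le2\eps m,\qquad\|N_0g\|\le2\|Ng\|\quad\text{for all }g\in\cG .
\end{equation}
Splitting $F=(\id-N_0)F+N_0F$ gives $\E\rho(\sqrt\eps F)\le2\eps m+16\eps m$. Let $F'$ be built from an independent sample $(x_i')$. By \eqref{eq:rho}, $\E\rho(\sqrt\eps(F-F'))\le72\eps m$.

Apply Lemma~\ref{lem:rankone} below with $\delta_i=\sqrt\eps(\Phi(x_i)-\Phi(x_i'))$. We get deterministic subspaces $L\subseteq\cG$ and $M\subseteq\R^m$ such that $\dim L+\dim M\le C\eps m$ and
\[
\E_{x,x'}\sum_i\min\big\{1,\ \eps\|\proj_L^\perp(\Phi(x)-\Phi(x'))\|^2\|\proj_M^\perp u_i\|^2\big\}\le C\eps m .
\]
Fix a value of $x'$ for which the expectation over $x$ obeys this bound, and put $\Psi(x)=\proj_L^\perp(\Phi(x)-\Phi(x'))$. Thus
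\[
p_i:=\E_x\min\big\{1,\ \eps\|\Psi(x)\|^2\|\proj_M^\perp u_i\|^2\big\}\qquad\text{satisfies}\qquad\sum_ip_i\le C\eps m .
\]
Let $\cI=\{i:p_i\le\eta\}$. At most $C\eps m/\eta$ indices lie outside $\cI$. Define
\[
\Omega=\big\{y\in\Cube^d:\ \eps\|\Psi(y)\|^2\|\proj_M^\perp u_i\|^2\le1\text{ for all }i\in\cI\big\},\qquad
\sigma^2=\E_y\big[\one_\Omega(y)\|\Psi(y)\|^2\big].
\]
The conditions defining $\Omega$ are nested, and each fails with probability at most $\eta$. Therefore
\begin{equation}\label{eq:Omega}
\P(\Omega^c)\le\eta,\qquad\sigma^2\sum_{i\in\cI}\|\proj_M^\perp u_i\|^2\le\frac1\eps\sum_ip_i\le Cm .
\end{equation}

\noindent\textbf{Step 2. Test functions supported on $\Omega$.}
Let $y$ be uniform, and let $y'$ be obtained from $y$ by resampling the pixels in $I$. Define an operator on $L^2(\Cube^d)$ by
\[
Tg(y)=\E\big[(g(y)-g(y'))\one_\Omega(y)\one_\Omega(y')\,\big|\,y\big].
\]
The pair $(y,y')$ is exchangeable, so
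\[
\la\tilde g,Tg\ra=\tfrac12\,\E\big[(\tilde g(y)-\tilde g(y'))(g(y)-g(y'))\one_\Omega(y)\one_\Omega(y')\big].
\]
It follows that $0\preceq T\preceq\id$. Also, $Tg$ vanishes outside $\Omega$ and is orthogonal to every function that does not depend on the pixels in $I$. In particular, $Tg$ is centered.

Every monomial of $g_j$ meets $I$, so $\E[g_j(y')\mid y]=0$. Hence
\[
(g_j-Tg_j)(y)=\E\big[(g_j(y)-g_j(y'))(1-\one_\Omega(y)\one_\Omega(y'))\,\big|\,y\big].
\]
By Jensen's inequality, Cauchy--Schwarz and \eqref{eq:bonami}, $\|g_j-Tg_j\|^2\le4\cdot3^\ell\sqrt{2\eta}$. The operator $\widetilde\Gamma=\proj_\cG T\Gamma$ therefore satisfies
\begin{equation}\label{eq:Gtilde}
\|\Gamma-\widetilde\Gamma\|_F^2\le C3^\ell\sqrt\eta\,m .
\end{equation}

\noindent\textbf{Step 3. Using the symmetry of the kernel.}
For $\theta\in\R^m$, put $v_\theta=T\Gamma\theta$, and consider one term $K_k(x_{W_k},\cdot)$ of \eqref{eq:RF}. If $W_k$ misses $I$, then neither this term nor its projection onto $\cG$ depends on the pixels in $I$, so both are orthogonal to $v_\theta$. If $W_k$ meets $I$, then $W_k\subseteq J$, and the term differs from its projection by a constant. In both cases projecting does not change the inner product with $v_\theta$. Thus
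\begin{equation}\label{eq:test}
\la\Phi(x),\widetilde\Gamma\theta\ra=\Hop v_\theta(x),
\end{equation}
and this function of $x$ depends only on the pixels in $J$. Using $H(x,y)=H(y,x)$, and then that $v_\theta$ is centered and supported on $\Omega$, we find
\begin{equation}\label{eq:sym}
\begin{aligned}
\Hop v_\theta&=\la1,\Hop v_\theta\ra+\proj_\cG\Hop v_\theta
=\la1,\Hop v_\theta\ra+\E_y[v_\theta(y)\Phi(y)]\\
&=\la1,\Hop v_\theta\ra+\proj_L\E_y[v_\theta(y)\Phi(y)]+\Kop v_\theta .
\end{aligned}
\end{equation}
Here $\Kop:L^2(\Cube^d)\to\cG$ is given by $\Kop v=\E_y[v(y)\one_\Omega(y)\Psi(y)]$, and $\|\Kop\|_F^2=\sigma^2$.

Let $\Theta$ be the deterministic subspace of those $\theta\in\R^m$ for which
\[
\la1,\Hop v_\theta\ra=0,\qquad\proj_L\E_y[v_\theta(y)\Phi(y)]=0,\qquad\theta\perp M,\qquad\theta\perp u_i\ \text{ for all }i\notin\cI .
\]
The first condition is a single linear constraint. Counting the others gives
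\begin{equation}\label{eq:Theta}
\dim\Theta\ge m-1-C\eps m/\eta .
\end{equation}
Put $z(x)=\proj_\Theta\widetilde\Gamma^\sT\Phi(x)$. By \eqref{eq:test} and \eqref{eq:sym}, $\la z(\cdot),\theta\ra=\Kop T\Gamma\theta\in\cG$ for all $\theta\in\Theta$. Thus $\E z(x)=0$ and $\E\|z(x)\|^2\le\|\Kop T\Gamma\|_F^2\le\sigma^2$. The matrix
\[
Z=\proj_\Theta\widetilde\Gamma^\sT F\proj_\Theta=\sum_{i\in\cI}z(x_i)(\proj_\Theta u_i)^\sT
\]
is a sum of independent centered terms, and $\|\proj_\Theta u_i\|\le\|\proj_M^\perp u_i\|$. By \eqref{eq:Omega},
\begin{equation}\label{eq:Z}
\E Z=0,\qquad\E\|Z\|_F^2\le Cm .
\end{equation}

\noindent\textbf{Step 4. Bounding the error.}
Let $\Pi$ be the projection onto the random subspace $\{\theta\in\Theta:(\id-N_0)F\theta=0\}$. By \eqref{eq:N0},
\[
\E\rank(\proj_\Theta-\Pi)\le2\eps m,\qquad\|NF\Pi\|_F\ge\tfrac12\|F\Pi\|_F .
\]
Put $D=N^2\Gamma-\widetilde\Gamma$. Expanding the square,
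\begin{align*}
\|N(\Gamma-F)\|_F^2&\ge\|N(\Gamma-F)\Pi\|_F^2\\
&=\|N\Gamma\Pi\|_F^2-2\Tr(\Pi Z)-2\la D\Pi,F\Pi\ra+\|NF\Pi\|_F^2\\
&\ge\rank\Pi-\Tr(\id-N^2)-2\Tr(\Pi Z)-4\|D\|_F^2 .
\end{align*}
The last line uses $-2ab+b^2/4\ge-4a^2$. We bound the four expectations in turn.
\begin{itemize}
\item By \eqref{eq:Theta}, $\E\rank\Pi\ge m-1-C\eps m/\eta$.
\item Since $\id-N^2\preceq2(\id-N)$, we have $\E\Tr(\id-N^2)\le2\eps m$.
\item By \eqref{eq:Z} and Cauchy--Schwarz, $\E\Tr(\Pi Z)=-\E\Tr((\proj_\Theta-\Pi)Z)\le C\sqrt\eps\,m$.
\item By \eqref{eq:Gtilde}, $\E\|D\|_F^2\le2\,\E\Tr(\id-N^2)+2\|\Gamma-\widetilde\Gamma\|_F^2\le4\eps m+C3^\ell\sqrt\eta\,m$.
\end{itemize}
Since $\eps/\eta=\sqrt\eta=\eps^{1/3}$, the proposition follows.
\end{proof}

\begin{lemma}[Sums of independent rank-one matrices]\label{lem:rankone}
Let $\delta_1,\dots,\delta_n$ be independent, symmetrically distributed random vectors with finite support in a Euclidean space $\cG$. Let $u_1,\dots,u_n\in\R^m$ be deterministic. There are deterministic subspaces $L\subseteq\cG$ and $M\subseteq\R^m$ such that
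\[
\dim L+\dim M+\sum_i\E\min\big\{1,\|\proj_L^\perp\delta_i\|^2\|\proj_M^\perp u_i\|^2\big\}\le C\,\E\rho\Big(\sum_i\delta_iu_i^\sT\Big).
\]
\end{lemma}

\begin{proof}
Write $\kappa=\E\rho(\sum_i\delta_iu_i^\sT)$.

\medskip\noindent\textbf{Step 1. Normalization.}
For $0\preceq P\preceq\id$ on $\cG$ and $0\preceq Q\preceq\id$ on $\R^m$, put $b_i=(\delta_i^\sT P\delta_i)(u_i^\sT Qu_i)$. Consider the equations
\[
P=\Big(\id+\sum_i\E\frac{(u_i^\sT Qu_i)\,\delta_i\delta_i^\sT}{1+b_i}\Big)^{-1},\qquad
Q=\Big(\id+\sum_i\E\frac{(\delta_i^\sT P\delta_i)\,u_iu_i^\sT}{1+b_i}\Big)^{-1}.
\]
The right sides define a continuous map of the compact convex set of such pairs into itself. By Brouwer's theorem there is a solution, which we fix. Let $X_i=P^{1/2}\delta_iu_i^\sT Q^{1/2}$, so that $\|X_i\|_F^2=b_i$. The equations become
\begin{equation}\label{eq:dyson}
\sum_i\E\frac{X_iX_i^\sT}{1+b_i}=\id-P,\qquad\sum_i\E\frac{X_i^\sT X_i}{1+b_i}=\id-Q .
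\end{equation}
Let $s_0=\sum_i\E[b_i\one_{b_i\le1}]$ and $s_1=\sum_i\P(b_i>1)$. Both matrices in \eqref{eq:dyson} have trace at most $s_0+s_1$.

Let $L$ and $M$ be the spectral subspaces of $P$ and $Q$ for eigenvalues below $1/2$. Each has dimension at most $2(s_0+s_1)$. Also $\proj_L^\perp\preceq2P$ and $\proj_M^\perp\preceq2Q$, so $\|\proj_L^\perp\delta_i\|^2\|\proj_M^\perp u_i\|^2\le4b_i$. The left side of the lemma is therefore at most $8(s_0+s_1)$. It remains to show that $s_0+s_1\le C\kappa$.

Let $\cT\subseteq[n]$ be determined by $(b_i)$ and by independent randomness, and write $X_\cT=\sum_{i\in\cT}X_i$. Negating the $X_i$ with $i\notin\cT$ preserves the law of $(X_i)_i$. Hence $X_\cT$ is the average of two matrices distributed as $\sum_iX_i$, and \eqref{eq:rho} gives
\begin{equation}\label{eq:subsum}
\E\rho(X_\cT)\le2\kappa .
\end{equation}

\noindent\textbf{Step 2. The small terms.}
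Take $\cT=\{i:b_i\le1\}$ and $\bar X_i=X_i\one_{b_i\le1}$. These matrices are independent and symmetrically distributed, so $\E\|X_\cT\|_F^2=s_0$. By \eqref{eq:dyson}, the matrices $\Sigma=\sum_i\E\bar X_i\bar X_i^\sT$ and $\Sigma'=\sum_i\E\bar X_i^\sT\bar X_i$ are both at most $2\id$, and both have trace $s_0$. Only paired indices survive in the fourth moment:
\begin{align*}
\E\Tr\big((X_\cT X_\cT^\sT)^2\big)
&=\sum_i\E\|\bar X_i\|_F^4+\sum_{i\ne j}\E\Big[\|\bar X_i^\sT\bar X_j\|_F^2+\|\bar X_i\bar X_j^\sT\|_F^2+\Tr\big((\bar X_i\bar X_j^\sT)^2\big)\Big]\\
&\le s_0+\Tr(\Sigma^2)+2\Tr(\Sigma'^2)\le7s_0 .
\end{align*}
Here we used $\Tr(A^2)\le\|A\|_F^2$. For $t\ge0$ we have $\min\{1,t\}\ge2t/7-t^2/49$. Applying this to the squared singular values gives $\E\rho(X_\cT)\ge s_0/7$. By \eqref{eq:subsum}, $s_0\le14\kappa$.

\medskip\noindent\textbf{Step 3. The large terms.}
Now form $\cT$ by keeping each index with $b_i>1$ independently with probability $1/32$. When $b_i>1$, write $X_i=\sqrt{b_i}\,e_i\tilde e_i^\sT$, where $e_i$ and $\tilde e_i$ are the unit vectors in the directions of $P^{1/2}\delta_i$ and $Q^{1/2}u_i$. Then $X_\cT=E\Lambda\widetilde E^\sT$, where $E$ and $\widetilde E$ have columns $(e_i)_{i\in\cT}$ and $(\tilde e_i)_{i\in\cT}$, and $\Lambda\succeq\id$ is diagonal.

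By \eqref{eq:dyson}, the matrix $\Sigma''=\sum_i\E[e_ie_i^\sT\one_{b_i>1}]$ is at most $2\id$, and its trace is $s_1$. By independence,
\[
\E\|E^\sT E-\id\|_F^2=\E\sum_{i\ne j\in\cT}\la e_i,e_j\ra^2\le\frac{\Tr(\Sigma''^2)}{32^2}\le\frac{s_1}{512}.
\]
Let $\nu$ be the number of eigenvalues of $E^\sT E$ below $1/2$. Then $\nu\le4\|E^\sT E-\id\|_F^2$, so $\E\nu\le s_1/128$. The same bound holds for the corresponding number $\tilde\nu$ for $\widetilde E$.

The map $\widetilde E^\sT$ multiplies norms by at least $1/\sqrt2$ on a subspace of dimension $|\cT|-\tilde\nu$. The map $E$ does so on a subspace of $\R^\cT$ of codimension $\nu$. Hence $X_\cT$ has at least $|\cT|-\nu-\tilde\nu$ singular values of size at least $1/2$, and
\[
\E\rho(X_\cT)\ge\frac14\Big(\frac{s_1}{32}-\frac{2s_1}{128}\Big)=\frac{s_1}{256}.
\]
By \eqref{eq:subsum}, $s_1\le512\kappa$.
\end{proof}

\section{Proofs of the upper bounds}

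\subsection{A bound for kernel ridge regression}

\begin{lemma}\label{lem:krr}
Let $H\ne0$ be positive semidefinite, with an RKHS $\cH$ consisting of polynomials of degree at most $p$. For $f\in\cH$ and $\lambda=4\cdot9^p\Tr(\Hop)$,
\[
\E\|f-\hat f_\lambda\|_{L^2}^2\le\frac{32\cdot9^p\,\Tr(\Hop)\,\|f\|_\cH^2}{n+1}.
\]
\end{lemma}

\begin{proof}
Let $e=f-\hat f_\lambda$ and $\Omega=\{x:H(x,x)\le\lambda\}$. Markov's inequality gives $\P(\Omega^c)\le1/(4\cdot9^p)$. By Cauchy--Schwarz and \eqref{eq:bonami}, $\|e\one_{\Omega^c}\|^2\le\|e\|^2/2$. Hence $\|e\|^2\le2\|e\one_\Omega\|^2$.

Draw $n+1$ samples. Let $\hat f$ be the KRR solution on all of them, and $\hat f_{-i}$ the solution without the $i$-th. With $H_i=H(x_i,\cdot)$, the Sherman--Morrison formula gives
\[
f(x_i)-\hat f_{-i}(x_i)=\Big(1+\Big\la H_i,\Big(\lambda\id+\sum_{j\ne i}H_j\otimes H_j\Big)^{-1}H_i\Big\ra_\cH\Big)\big(f(x_i)-\hat f(x_i)\big).
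\]
The first factor is at most $1+H(x_i,x_i)/\lambda$, which is at most $2$ when $x_i\in\Omega$. Comparing the objective at $\hat f$ and at $f$ gives $\sum_i(f(x_i)-\hat f(x_i))^2\le\lambda\|f\|_\cH^2$. By exchangeability, $\E\|e\one_\Omega\|^2\le4\lambda\|f\|_\cH^2/(n+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

By orthonormality of the $\chi_{j,k}$, the kernel \eqref{eq:pooled} satisfies
\[
\Tr(\Hop)=\sum_ja_j,\qquad\Hop f_j=\frac{a_j\omega_j}d\,f_j,\qquad\|f_j\|_\cH^2=\frac d{a_j\omega_j}.
\]
We insert these values in Lemma~\ref{lem:krr}.

(a) Each pooled feature sees at most $\omega_j+q-1=R$ consecutive pixels. The trace is $m$, and every unit vector $f\in\cF$ has $\|f\|_\cH^2=d/(R-q+1)\le2d/R$.

(b) Each pooled feature sees at most $\omega_S+\gamma(S)-1=R$ consecutive pixels. The trace is $m$, and $\omega_S=R-q+r(S)\ge Rr(S)/q$.

(c) In the expansion of $h$, each pattern $S$ occurs through its $r(S)$ translates in the patch. After summing over $k$, these give equal contributions. Thus $H^{\CK}_\omega$ has the form \eqref{eq:pooled}, with the functions $\psi_S$, weights $a_S=r(S)\xi_{q,|S|}$ and widths $\omega$, where zero weights are omitted. The weights vanish for $|S|>p$ and sum to $h(1)$. It remains to use $h(1)/\xi_{q,\ell}\le\binom q\ell/c_0=qm/(c_0\ell)$.

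Finally, let $\ell\ge2$. The number of $S\in\cC_\ell$ with a given diameter $\gamma$ is $\binom{\gamma-2}{\ell-2}\le\binom{q-2}{\ell-2}\le|\cC_\ell|\,\ell/q$. Hence at most $|\cC_\ell|/8$ patterns have $r(S)\le q/(8\ell)$. \qed

\subsection{Proof of Corollary \ref{cor:optimal}}

If $m\ge2$ and $\cE_n(H,\cF)\le1/4$, then Theorem~\ref{thm:main} gives $n\ge(4C3^\ell)^{-4}dm/R$. For $2\le\ell<q$, the dimension $\binom{q-1}{\ell-1}$ of $\cF_\ell$ is at least $2$ and has order $q^{\ell-1}$. This proves both lower bounds.

Since $\hat f_\lambda\in V_n$, Theorem~\ref{thm:upper}(a) gives the first upper bound. For the second, apply Theorem~\ref{thm:upper}(b) to the patterns with $q/r(S)\le8\ell$, and use $\dist(\psi_S,V_n)\le1$ for the others. This gives
\[
\cE_n(H,\cF_\ell)\le\frac18+256\,\ell\,9^\ell\,\frac{dm}{nR},
\]
which is at most $1/4$ once $n\ge2048\,\ell\,9^\ell dm/R$. \qed

\end{document}
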